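# The typical limitation of overfitting: exact model-independent rates at almost every data distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a model overfit when the data distribution is not chosen against it? Suzuki and Wang bound the generalization gap of an arbitrary model on a countable data space by the Rényi entropy of the distribution. A bound that holds at every distribution cannot decay faster than $n^{-1/2}$. We determine what every model with a bounded loss satisfies at *almost every* distribution, in the sense of Lebesgue measure on arbitrarily small multiplicative perturbations of the probability masses.

The answer is a convergence test. Let $\tau_k$ be the mass outside the $k$ most likely points. The Bernstein (low-noise) condition with modulus $\theta$ holds almost everywhere for every model if and only if $\sum_k\theta(\tau_k)<\infty$. Otherwise, a single model violates it almost everywhere. The same series and the expected number of distinct data points characterize, with no logarithmic slack, the rates of the expected generalization gap of empirical risk minimization. In particular, finite Rényi entropy of order $\alpha<1$ gives the Bernstein exponent $1-\alpha$ and a gap of order $(e^{H_\alpha}/n)^{1-\alpha}$, the square of the leading term in Suzuki and Wang's bound.

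## 1. Introduction

Suzuki and Wang (2025) propose to explain generalization through the data distribution alone. They work on a countable data space and place no restriction on the model. Up to logarithms, the leading term of their bound on the generalization gap is $\sqrt{\kappa/n}$, where
$$\kappa=n^\alpha e^{(1-\alpha)H_\alpha(Q)}$$
and $H_\alpha(Q)$ is the Rényi entropy of the data distribution $Q$.

Such a bound must cover every pairing of a model with a distribution, including coincidences. Suppose that we predict a coin by choosing the side seen more often. If the coin is exactly fair, the expected gap is of order $n^{-1/2}$. For any other bias, it is exponentially small.

A large model can have infinitely many ties and near-ties, so it is unclear whether discarding a null set of distributions still helps. We therefore ask: **if the model is arbitrary but fixed first, what is the limitation of overfitting at almost every distribution?**

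Our contributions are as follows.

1. We give necessary and sufficient conditions, in terms of the probability masses alone, for every model to satisfy a given Bernstein condition almost everywhere. We do the same for rates of the expected gap of empirical risk minimization (Theorem 1).
2. We give a non-asymptotic bound in terms of Rényi entropy. It applies to every algorithm through its optimization error, and it has no logarithmic factors (Theorem 2).
3. We find the exact answers for finite, exponentially decaying and power-law distributions (Corollary 4). We also prove a no-free-lunch theorem on average over the perturbation (Theorem 5).

## 2. Related work

**Bounds at every distribution.** For losses in $[0,1]$, every generalization gap is at most the total variation distance between $Q$ and the empirical distribution. Berend and Kontorovich (2013) determine the order of its mean, and Cohen et al. (2020) give empirical versions. For binary classification, Hanneke and Xu (2025) show that the agnostic rate of empirical risk minimization valid at every distribution is $e^{-n}$, $o(n^{-1/2})$ or arbitrarily slow, depending on the class. Hanneke and Moran (2026) treat general learners.

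**Fast rates.** Rates faster than $n^{-1/2}$ are usually derived from a complexity bound together with a low-noise or Bernstein condition (Mammen and Tsybakov, 1999; Bartlett and Mendelson, 2006). We assume neither. We use the localization argument of Bartlett et al. (2005) and an offset process as in Liang et al. (2015).

**Random perturbations.** Our setting is a smoothed analysis in the sense of Spielman and Teng (2004). Kalai et al. (2009) perturb product distributions to obtain efficient learners. Block et al. (2024) study empirical risk minimization under a different notion of smoothness, a bounded density ratio.

The closest ideas come from optimization. The isolation lemma separates the best and second-best solutions of a random linear objective (Mulmuley et al., 1987; Beier and Vöcking, 2006), and our lower bound reverses its threshold argument. In finite dimension, Alexandrov's theorem gives quadratic growth for almost every linear objective; see Bolte et al. (2011), and Khanin and Zhang (2012) for a quantitative form. The qualitative finite-support case of our results is essentially this classical fact. Near-maximizers of Gaussian objectives are studied by Chatterjee (2008) and Ota (2026). Obtaining dimension-free maximal inequalities from ergodic theory follows Stein and Strömberg (1983). To our knowledge, the criteria on infinite data spaces and their connection with Rényi entropy are new.

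**Organization.** Section 3 fixes the setting, Section 4 states the main results, and Section 5 gives the no-free-lunch theorem.

## 3. Preliminaries

**Notation.** The data space $\mathcal Z$ is at most countable. The data $Z_1,\dots,Z_n$ are independent with law $Q$, and $\hat Q$ is their empirical distribution. We write $Qf$ for the mean of $f$ under $Q$, and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ and $\asymp$ may depend on the model and the distribution.

### 3.1 Risks and generalization gaps

A **model** is any nonempty set $\mathcal H$ with a loss function $\ell_h:\mathcal Z\to[0,1]$ for each $h\in\mathcal H$. Let $\mathcal K$ be the closed convex hull of these functions in the compact product space $[0,1]^{\mathcal Z}$, and let $\ell^*$ minimize $l\mapsto Ql$ over $\mathcal K$. Then $Q\ell^*=\inf_hQ\ell_h$. Define
$$\begin{aligned}
\mathrm{GenGap}(h)&=(Q-\hat Q)\ell_h, & \mathrm{NetGap}(h)&=(Q-\hat Q)(\ell_h-\ell^*),\\
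\mathrm{Excess}(h)&=Q(\ell_h-\ell^*), & V(h)&=Q(\ell_h-\ell^*)^2 .
\end{aligned}$$
The optimization error is $\mathrm{Opt}(h)=\hat Q\ell_h-\inf_{h'}\hat Q\ell_{h'}$. Since $\ell^*\in\mathcal K$,
$$\mathrm{Excess}(h)\le \mathrm{NetGap}(h)+\mathrm{Opt}(h).\tag{1}$$

The two gaps differ by a mean-zero term that does not depend on $h$. For an algorithm with output $\hat h$, we therefore have one **expected gap**,
$$\Gamma_n=\mathbb E\,\mathrm{GenGap}(\hat h)=\mathbb E\,\mathrm{NetGap}(\hat h),$$
where $Q$ is held fixed. An **ERM** is an algorithm that always achieves $\mathrm{Opt}(\hat h)=0$. By (1), its expected excess risk is at most $\Gamma_n$.

### 3.2 Almost every distribution

Fix a base distribution $P$ with masses $p_1\ge p_2\ge\cdots$, and identify its support with the indices. Fix $\sigma\in(0,1]$. For independent uniform variables $U_j$ on $[0,1]$, define $Q$ by
$$w_j=p_j(1+\sigma U_j),\qquad W=\sum_jw_j,\qquad q_j=w_j/W.$$
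**Almost every $Q$** refers to the law of $(U_j)$. The model may depend on $P$ and $\sigma$, but not on $(U_j)$.

We have $1\le W\le2$ and $p_j/2\le q_j\le2p_j$. The perturbation thus preserves the support and the decay of the masses. In particular, deterministic labels remain deterministic.

### 3.3 Measures of unevenness

For $\alpha\in[0,1)$, $k\ge0$ and $t>0$, with sums over the support, let
$$H_\alpha(P)=\frac{\ln\sum_jp_j^\alpha}{1-\alpha},\qquad \tau_k=\sum_{j>k}p_j,\qquad \rho(t)=\sum_j\min\{p_j,t\}.$$
Up to absolute constants, $n\rho(1/n)$ is the expected number of distinct data points.

### 3.4 Bernstein conditions and typical rates

A **gauge** is a continuous nondecreasing function $\theta:(0,1]\to(0,1]$ with $\theta(1)=1$ and $\theta(v)\le L\theta(v/2)$ for some constant $L$. We set $\theta(0)=0$.

A model satisfies the **$\theta$-Bernstein condition** at $Q$ if, for some $c>0$,
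$$\mathrm{Excess}(h)\ge c\,V(h)\,\theta(V(h))\qquad\text{for all }h\in\mathcal H.$$
Let $v_n\in(0,1]$ solve $nv\theta(v)^2=1$. The rate associated with $\theta$ is
$$r_n(\theta)=v_n\theta(v_n)=\frac1{n\theta(v_n)}.$$
The gauge $\theta(v)=v^{1/\beta-1}$ gives the usual Bernstein condition with exponent $\beta\in(0,1]$, and $r_n(\theta)=n^{-1/(2-\beta)}$.

A positive sequence $(r_n)$ is a **typical rate** if, for every model and for almost every $Q$, every ERM has $\Gamma_n=O(r_n)$.

## 4. Generalization Gap at Almost Every Distribution

### 4.1 Main theorem: exact criteria

**Theorem 1 (Convergence test for overfitting).** *Fix $P$, $\sigma$ and a gauge $\theta$.*

1. *Every model satisfies the $\theta$-Bernstein condition at almost every $Q$ if and only if*
$$\sum_{k\ge0}\theta(\tau_k)<\infty.\tag{2}$$
2. *The sequence $r_n(\theta)$ is a typical rate if and only if (2) holds and $\rho(1/n)=O(r_n(\theta))$.*
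3. *A positive sequence $(r_n)$ with $\sqrt n\,r_n$ nondecreasing is a typical rate if and only if $\rho(1/n)=O(r_n)$.*

*Whenever a criterion fails, there is one model for which the corresponding property fails at almost every $Q$. In parts 2 and 3, it fails for every ERM.*

**Remark (Two causes of overfitting).** The term $\rho(1/n)$ charges $1/n$ for each distinct data point, much as Akaike (1974) charges $1/n$ for each parameter. Series (2) controls near-ties between very different hypotheses, which can recur at infinitely many scales. It plays the role of the series in Khintchine's theorem on Diophantine approximation. Theorem 1 says that these two obstructions are the only ones.

**Remark (All programmable models at once).** The null set depends on the model. However, only countably many models are specified by finite programs. At almost every $Q$, the positive conclusions hold for all of them simultaneously.

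### 4.2 A bound determined by Rényi entropy

**Theorem 2 (Typical bound by Rényi entropy).** *Fix a model, $\delta\in(0,1)$, and $\alpha\in[0,1)$ with $H_\alpha(P)<\infty$. Put*
$$\Lambda=\frac{e^{H_\alpha(P)}}{\sigma\delta}.$$
*With probability at least $1-\delta$, the distribution $Q$ has both of the following properties.*

1. *Every $h$ satisfies $V(h)\le C\,(\Lambda\,\mathrm{Excess}(h))^{1-\alpha}$.*
2. *For each $n\ge1$, $u\ge1$ and $\eta\in(0,1]$, with probability at least $1-e^{-u}$ over the data, every $h$ satisfies*
$$|\mathrm{NetGap}(h)|\le\eta\,\mathrm{Excess}(h)+C\left(\frac{\Lambda u}{\eta n}\right)^{1-\alpha}.$$

**Remark (Comparison with bounds at every distribution).** The quantity $(e^{H_\alpha(P)}/n)^{1-\alpha}$ is within a factor of two of $\kappa/n$. For $\alpha\ge1/2$, an expected gap of this order already follows from the total variation bound. For $\alpha<1/2$, the fair coin shows that no such bound holds at every distribution. Part 1 requires an exceptional set for every $\alpha$.

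**Remark (The exponent is sharp).** Let $\alpha\in(0,1)$. Suppose that every model has Bernstein exponent $1-\alpha$ almost everywhere, or that $n^{-(1-\alpha)}$ is a typical rate. Then $H_{\alpha'}(P)<\infty$ for every $\alpha'\in(\alpha,1)$; see Appendix B.

### 4.3 Sufficient data length

**Corollary 3.** *For $Q$ as in Theorem 2, every algorithm satisfies*
$$|\Gamma_n|\le\mathbb E\,\mathrm{Opt}(\hat h)+C(\Lambda/n)^{1-\alpha}.$$
*If $u\ge1$ and $n\ge\Lambda u\,(C/\varepsilon)^{1/(1-\alpha)}$, then with probability at least $1-e^{-u}$, every $h$ has $\mathrm{Excess}(h)\le2\,\mathrm{Opt}(h)+\varepsilon$.*

The exponent of $1/\varepsilon$ is half of that in the main term of Suzuki and Wang's data length. The algorithm may be randomized and may depend on the order of the data.

### 4.4 Specific probability distributions

Let $\chi:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\chi(1)=1$ and $\chi(2x)=O(\chi(x))$.

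| Distribution | Total variation bound | Typical rate | Almost-everywhere lower bound on Excess, up to a constant |
|---|---|---|---|
| Finite, at least two points | $n^{-1/2}$ | $1/n$ | $V$ |
| $p_j\asymp\lambda^j$, $0<\lambda<1$ | $n^{-1/2}$ | $\chi(\ln n)/n$ | $V/\chi(\ln(e/V))$ |
| $p_j\asymp j^{-\gamma}$, $\gamma>1$ | $n^{-\min\{1/2,\,1-1/\gamma\}}$, times $\ln n$ if $\gamma=2$ | $n^{-(1-1/\gamma)}$ | $V^{\gamma/(\gamma-1)}/\chi(\ln(e/V))$ |

**Corollary 4.** *In the last two columns, each entry containing $\chi$ is valid for every model if and only if $\sum_k1/\chi(k)<\infty$. The other entries are valid, and the rates $1/n$ and $n^{-(1-1/\gamma)}$ cannot be improved.*

For exponential decay, for example, $(\ln n)(\ln\ln n)^{1+\varepsilon}/n$ is typical for every $\varepsilon>0$, but $(\ln n)(\ln\ln n)/n$ is not. Counting distinct data points would have predicted $(\ln n)/n$.

## 5. Average-Case Version of the No-free-lunch Theorem

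Could another algorithm exploit the perturbation better than ERM? On average over $Q$, it cannot. Write $\mathbb E_U$ for expectation over the perturbation.

**Theorem 5.** *For every model and every ERM, $\mathbb E_U\Gamma_n\le57\rho(1/(\sigma n))$. Conversely, there is a model such that every algorithm, even one that knows $P$ and $\sigma$, satisfies for every $n$*
$$\mathbb E_U\,\mathbb E\,\mathrm{Excess}(\hat h)\ge\frac1{400}\sum_{j\ge2}\min\Big\{\sigma p_j,\frac1{\sigma n}\Big\}.$$

For fixed $\sigma$, the bounds have the same order unless $P$ is a point mass. On $k\ge2$ points and for large $n$, both are of order $k/(\sigma n)$.

## 6. Limitations, discussions, and future work

### 6.1 Structured distributions may be exceptional

Each mass is perturbed independently. A low-dimensional parametric family may lie entirely in the null set, and our results then say nothing about it.

### 6.2 What the criteria do not cover

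The necessity statements in parts 2 and 3 of Theorem 1 concern the expected gap. For excess risk, our lower bound is the averaged one in Theorem 5. Rates only slightly faster than $n^{-1/2}$, such as $n^{-1/2}/\ln n$, belong to neither class in Theorem 1.

## 7. Contents in Appendix

Appendix A proves Theorem 1. Appendix B treats the examples. Appendix C proves Theorem 2, Corollary 3 and Theorem 5.

## 8. Conclusion

When the model is fixed before the distribution, unevenness of the data supplies both ingredients of a fast rate: a complexity bound and a low-noise condition. The tail masses determine exactly which Bernstein conditions hold for all models almost everywhere, and Rényi entropy determines the best exponent.

## Appendix A. Proof of Theorem 1

### A.1 Cited tools and proof idea

We use three published inequalities.

- **Hopf's maximal inequality** (Krengel, 1985). If a Markov operator $T$ preserves a probability measure $\mu$ and $f\ge0$, then for $y>0$,
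$$\mu\Big(\sup_{m\ge1}\tfrac1m\textstyle\sum_{i<m}T^if>y\Big)\le\mu f/y.$$
- **Rosenthal's inequality** (1970). For independent $X_j\ge0$ and $p\ge2$,
$$\mathbb E\Big|\sum(X_j-\mathbb EX_j)\Big|^p\le C_p\Big[\Big(\sum\mathbb EX_j^2\Big)^{p/2}+\sum\mathbb EX_j^p\Big].$$
- **Talagrand's inequality** (Bousquet, 2002). Let $S=\sup_f|(Q-\hat Q)f|$ over a pointwise separable class with $|f|\le1$ and $Qf^2\le V$. With probability at least $1-e^{-u}$,
$$S\le C\big(\mathbb ES+\sqrt{Vu/n}+u/n\big).$$

Whatever the model, its optimal risk is a concave Lipschitz function of the masses. Overfitting is controlled by the curvature of this function, and its total curvature along any coordinate line is at most one. Lemma 6 turns this into estimates at a random point. For the converse, we use error-correcting codes to produce near-ties as often as these estimates allow.

### A.2 Gaussian smoothing on a box

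Let $I$ be a finite set of support points, and let $x$ be uniform on $\prod_{j\in I}[p_j,(1+\sigma)p_j]$. Let $\xi_t=(\sqrt{tp_j}\,g_j)_{j\in I}$, where the $g_j$ are independent standard normal variables. Write $S_t\psi(x)=\mathbb E_g\psi(x+\xi_t)$.

**Lemma 6.** *Let $\psi:\mathbb R^I\to\mathbb R$ be convex and $\frac12$-Lipschitz in the $\ell^1$ norm. Put*
$$\Delta_t=S_t\psi(x)-\psi(x)\ge0,\qquad a=t|I|/\sigma,\qquad b=t\sum_{j\in I}p_j.$$
*Then:*

1. $\mathbb E\Delta_t\le a/2$.
2. $\mathbb P(\sup_{t>0}\Delta_t/t>y)\le3|I|/(\sigma y)$ *for $y>0$.*
3. $\mathbb E(\Delta_t-a)_+^{2s+1}\le C_s\,ab^s$ *for every integer $s\ge1$.*

**Proof.** *Part 1.* For a convex Lipschitz $\phi$ on $\mathbb R$ and a centered normal $\xi$,
$$\mathbb E\phi(y+\xi)-\phi(y)=\int\tfrac12\big(\mathbb E|y+\xi-c|-|y-c|\big)\,\phi''(dc).$$
The integrand is nonnegative, and its integral over $y\in\mathbb R$ is $\mathrm{Var}(\xi)/2$. The density of $x_j$ is at most $1/(\sigma p_j)$, so
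$$\mathbb E[\phi(x_j+\xi_{t,j})-\phi(x_j)]\le\frac{t}{2\sigma}\,\phi''(\mathbb R).\tag{3}$$
Add the noise one coordinate at a time. At each step (3) applies with $\phi''(\mathbb R)\le1$.

*Reflection.* Let $\Pi$ fold $\mathbb R^I$ onto the box:
$$\Pi(y)_j=p_j+\mathrm{dist}(y_j-p_j,\,2\sigma p_j\mathbb Z).$$
Set $T_t\psi(x)=\mathbb E_g\psi(\Pi(x+\xi_t))$. By symmetry of the noise, $(T_t\psi)\circ\Pi=S_t(\psi\circ\Pi)$. The map $\Pi$ sends the uniform measure on the torus $\prod_j\mathbb R/2\sigma p_j\mathbb Z$ to the uniform measure on the box. Hence $T_t$ preserves the latter.

Define
$$R_t(x)=\tfrac12\mathbb E_g\|\Pi(x+\xi_t)-(x+\xi_t)\|_1=\sum_jR_{t,j}(x_j).$$
Then $|S_t\psi-T_t\psi|\le R_t$. Folding moves a coordinate by at most twice its distance from its interval. That distance is a convex function with $\phi''(\mathbb R)=2$. Using (3), we obtain
$$0\le R_{t,j}\le\sqrt{tp_j},\qquad \mathbb ER_{t,j}\le t/\sigma.\tag{4}$$

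*Part 2.* Run a free random walk and a folded one from $x$ with the same $m$ increments. Their difference is the sum of the folding corrections. Therefore
$$S_{mt}\psi\le T_t^m\psi+\sum_{i<m}T_t^iR_t.$$
Also $T_t^m\psi-\psi=\sum_{i<m}T_t^i(T_t\psi-\psi)$, and $T_t\psi-\psi\le\Delta_t+R_t$. Thus
$$\Delta_{mt}\le\sum_{i<m}T_t^i(\Delta_t+2R_t).$$
The function $\Delta_t+2R_t$ is nonnegative with mean at most $3t|I|/\sigma$. Hopf's inequality proves the claim for the supremum over multiples of $t$. Take $t=2^{-i}$, let $i\to\infty$, and use continuity of $t\mapsto\Delta_t$.

*Part 3.* On the torus, put $\varphi=\psi\circ\Pi$ and, for $0<\epsilon<t$,
$$Y=S_t\varphi-S_\epsilon\varphi=\frac12\sum_jp_j\int_\epsilon^t\partial_j^2S_u\varphi\,du.$$
We have $|\partial_jS_u\varphi|\le\frac12$ and $|\partial_jY|\le1$. Multiplying by $Y_+^{2s}$ and integrating by parts gives
$$\mathbb EY_+^{2s+1}\le\frac{sb}2\,\mathbb EY_+^{2s-1}.$$
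Let $\epsilon\to0$ and iterate. Since $\mathbb E(T_t\psi-\psi)_+\le\mathbb E(\Delta_t+R_t)\le2a$, this yields
$$\mathbb E(T_t\psi-\psi)_+^{2s+1}\le C_sab^s.$$

By (4), $\sum_j\mathbb ER_{t,j}^2\le\min\{b,a\sqrt b\}$ and $\sum_j\mathbb ER_{t,j}^{2s+1}\le ab^s$. Rosenthal's inequality then gives $\mathbb E|R_t-\mathbb ER_t|^{2s+1}\le C_sab^s$. Finally,
$$\Delta_t-a\le(T_t\psi-\psi)+(R_t-\mathbb ER_t).\qquad\blacksquare$$

### A.3 From smoothing to the generalization gap

Let $\mathcal F=\mathcal K-\ell^*$. This class is convex and contains $0$, and its members satisfy $|f|\le1$ and $Qf\ge0$. On $\ell^1$, define the convex $\frac12$-Lipschitz function
$$\Psi(x)=\max_{l\in\mathcal K}\sum_jx_j\big(\tfrac12-l(j)\big).$$
Adding noise only to support coordinates $j\le k$, put
$$D_k(t)=\mathbb E_g\Psi(w+\xi_t)-\Psi(w),\qquad M_k=\sup_{t>0}D_k(t)/t.$$
Both are nondecreasing in $k$ by Jensen's inequality. With $G_k(f)=\sum_{j\le k}\sqrt{p_j}\,g_jf(j)$, we have
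$$D_k(t)=\mathbb E_g\max_{f\in\mathcal F}\big[\sqrt t\,G_k(f)-W\,Qf\big]\ge\mathbb E_g\max_{f\in\mathcal F}\big[\sqrt t\,G_k(f)-2Qf\big].\tag{5}$$

**Lemma 7.** *Fix $Q$ and $k$.*

1. *If $M_k<\infty$, every $f\in\mathcal F$ satisfies $Qf^2\le32\pi M_k\,Qf+2\tau_k$.*
2. *If $\eta>0$ and $t\ge16\pi/(\eta^2n)$, then for either sign,*
$$\mathbb E\sup_{f\in\mathcal F}\big[\pm(Q-\hat Q)f-\eta Qf\big]\le\frac\eta2D_k(t)+\frac{3k}n+4\tau_k.$$

**Proof.** Let $s^2=\sum_{j\le k}p_jf(j)^2$. Restricting (5) to $\{0,f\}$ gives $tM_k\ge s\sqrt{t/(2\pi)}-2Qf$. Optimizing $t$ gives $s^2\le16\pi M_kQf$. Since $Qf^2\le2s^2+2\tau_k$, part 1 follows.

For part 2, the coordinates $j>k$ contribute at most $2\sum_{j>k}q_j\le4\tau_k$ in expectation. Symmetrize the remaining coordinates, and replace the random signs by $\sqrt{\pi/2}$ times standard normals using Jensen's inequality. If $N_j$ counts the occurrences of $j$, the resulting bound is
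$$\mathbb E\sup_f\Big[\frac{\sqrt{2\pi}}n\sum_{j\le k}\sqrt{N_j}\,g_jf(j)-\eta Qf\Big].$$
We have $\mathbb E|\sqrt{N_j}-\sqrt{nq_j}|\le\mathbb E|N_j-nq_j|/\sqrt{nq_j}\le1$. Replacing $N_j$ by $nq_j$ therefore costs at most $3k/n$.

The coefficient of $g_jf(j)$ is now at most $2\sqrt{\pi p_j/n}\le\frac\eta2\sqrt{tp_j}$. Increasing these coefficients can only increase the expectation, again by Jensen's inequality. Apply (5). $\blacksquare$

For an ERM, (1) gives $\mathrm{NetGap}(\hat h)\le2[\mathrm{NetGap}(\hat h)-\frac12\mathrm{Excess}(\hat h)]$. Taking $\eta=\frac12$, we obtain
$$\Gamma_n\le\tfrac12D_k(t)+6k/n+8\tau_k\qquad\text{whenever }t\ge64\pi/n.\tag{6}$$

For $v\in(0,1]$, let $k(v)=\min\{k:\tau_k\le v\}$.

**Lemma 8.** *Suppose $\sum_k\theta(\tau_k)\le S<\infty$, and put $B=12S/(\sigma\delta)$. Then $k(v)\theta(v)\le S$ for all $v$. With probability at least $1-\delta$,*
$$M_{k(v)}\,\theta(v)\le B\qquad\text{for all }v\in(0,1].$$

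**Proof.** The first claim holds because $\tau_k>v$ for $k<k(v)$.

Conditioning on $(U_j)_{j>k}$ in Lemma 6 gives $\mathbb P(M_k>y)\le3k/(\sigma y)$. Consider the inequalities $M_1\le B$ and $M_{2^i}\theta(\tau_{2^{i-1}})\le B$ for $i\ge1$. The probability that any of them fails is at most
$$\frac3{\sigma B}\Big(\theta(\tau_0)+\sum_{i\ge1}2^i\theta(\tau_{2^{i-1}})\Big)\le\frac{12S}{\sigma B}=\delta.$$
If all hold and $k(v)\le1$, the claim is immediate. Otherwise choose $i$ with $2^{i-1}<k(v)\le2^i$, and use $\tau_{2^{i-1}}>v$. $\blacksquare$

### A.4 Sufficiency of the criteria

**Part 1.** On the event of Lemma 8, apply Lemma 7 with $k=k(V(h)/4)$ whenever $V(h)>0$. This gives
$$V(h)\,\theta(V(h)/4)\le64\pi B\,\mathrm{Excess}(h).\tag{7}$$
Use $\theta(V)\le L^2\theta(V/4)$ and let $\delta\to0$.

**Part 2.** For $m\ge0$, set
$$\theta_m=\theta(2^{-m}),\quad t_m=2^{-m}\theta_m^2,\quad \bar r_m=2^{-m}\theta_m,\quad J_m=\#\{j:p_j>t_m\}.$$
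At $n=\lceil1/t_m\rceil$ we have $t_m\le2/n$ and $r_n(\theta)\le\bar r_m$. The hypothesis on $\rho$ therefore gives
$$t_mJ_m+\tau_{J_m}=\rho(t_m)=O(\bar r_m).\tag{8}$$
We claim that, almost surely,
$$D_{J_m}(t_m)=O(\bar r_m).\tag{9}$$

Partition the support into the blocks $I_l=\{j:k(2^{-l})<j\le k(2^{-l-1})\}$, $l\ge0$. Block $I_l$ has $P$-mass at most $2^{-l}$. Its elements satisfy $\tau_{j-1}>2^{-l-1}$, so (2) implies $\sum_l|I_l|\theta_l<\infty$.

To compute $D_{J_m}(t_m)$, first add the noise in the coordinates $j\le\min\{k(2^{-m}),J_m\}$. By Lemma 8, this increment is almost surely $O(t_m/\theta_m)=O(\bar r_m)$.

Next add the noise successively in $I_l\cap[1,J_m]$ for $l\ge m$, and call the increments $\Delta_{m,l}$. Given the coordinates of $w$ outside this set, $\Delta_{m,l}$ has the form in Lemma 6, because earlier smoothing preserves convexity and the Lipschitz constant. The parameters are
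$$a_{m,l}=t_m\,|I_l\cap[1,J_m]|/\sigma,\qquad b_{m,l}\le t_m2^{-l}=\bar r_m^2\,2^{m-l}.$$
Choose $s$ with $2^{(2s-1)/4}\ge2L$. Part 3 of Lemma 6, Markov's inequality and $\theta_m\le L^{l-m}\theta_l$ give
$$\mathbb P\big(\Delta_{m,l}>a_{m,l}+2^{(m-l)/4}\bar r_m\big)\le\frac{C_s}\sigma|I_l|\,\theta_m\,2^{-(2s-1)(l-m)/4}\le\frac{C_s}\sigma|I_l|\,\theta_l\,2^{m-l}.$$
This is summable over all pairs $m\le l$, so almost surely only finitely many of these events occur. Since $\sum_la_{m,l}\le t_mJ_m/\sigma$, (8) proves (9).

For large $n$, take the largest $m$ with $t_m\ge64\pi/n$. Then (6), (8) and (9) give $\Gamma_n=O(\bar r_m)$. Moreover, $t_m\le2L^2t_{m+1}=O(1/n)$ and $\theta_m\ge\theta(v_n)$. Hence $\bar r_m=t_m/\theta_m=O(r_n(\theta))$.

**Part 3.** Now put $t_m=16^{-m}$ and $\bar r_m=r_{16^m}\ge r_14^{-m}$, and define $J_m$ as before. Then (8) holds by hypothesis.

Let $k=2^m$. Part 1 of Lemma 6 gives $\mathbb P(D_k(t_m)>\bar r_m)=O(2^{-m})$. Treat $k<j\le J_m$ as one block. Since $p_j\le1/k$ for $j>k$,
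$$\tau_k\le\rho(1/k)=O(r_k)=O\big(4^m\bar r_m/\sqrt k\big).$$
This block therefore has $a=O(\bar r_m)$ and $b/\bar r_m^2=O(2^{-m/2})$. By part 3 of Lemma 6 with $s=1$, its increment exceeds $a+\bar r_m$ with probability $O(2^{-m/2})$.

The Borel–Cantelli lemma gives (9). Choose $m$ from $n$ as before, and conclude using $\bar r_m\le r_n\sqrt{nt_m}=O(r_n)$. $\blacksquare$

### A.5 Two models that overfit

If $h^*$ minimizes the risk, then every ERM satisfies
$$\Gamma_n\ge Q\ell_{h^*}-\mathbb E\min_h\hat Q\ell_h=\mathbb E\max_h\big[-\hat Q(\ell_h-\ell_{h^*})\big].\tag{10}$$
If $|f|\le1$ and $Qf\ge0$, then
$$\mathbb E(-\hat Qf)_+\ge\tfrac16\min\Big\{\sqrt{\mathrm{Var}(f)/n},\ \mathrm{Var}(f)\Big\}-Qf.\tag{11}$$
To see (11), put $X=n(\hat Q-Q)f$ and $s^2=\mathbb EX^2$. Then $\mathbb EX^4\le3s^4+4s^2$, so Hölder's inequality gives $\mathbb E|X|\ge s^3/\sqrt{\mathbb EX^4}\ge\min\{s,s^2\}/3$. The left side of (11) is at least $\mathbb E|X|/(2n)-Qf$.

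Both models pair the points $2i-1$ and $2i$. Put $b_i=p_{2i}$. An unpaired last point receives loss zero. Both models are compact, so ERMs exist.

**Lemma 9 (Distinct data points).** *There is a model such that, for every perturbation $Q$, every $n$ and every ERM,*
$$\Gamma_n\ge10^{-6}\sum_{j\ge2}\min\{p_j,1/n\}.$$

**Proof.** The hypotheses are sequences $c$ with $c_i\in[0,1]$, and
$$\ell_c(2i-1)=\frac{b_i}{p_{2i-1}}c_i^2,\qquad \ell_c(2i)=(1-c_i)^2.$$
The risk is minimized at $c_i^*=(1+\sigma U_{2i})/(2+\sigma U_{2i-1}+\sigma U_{2i})\in[\frac13,\frac23]$.

Let $f_i$ be the change in loss when $c_i^*$ is decreased by $d\in(0,\frac13]$. Then $|f_i|\le2d$ and $Qf_i\le4b_id^2$. Also $f_i(2i)\ge2d/3$, while $f_i\le0$ elsewhere. Since $b_i/2\le q_{2i}\le2/3$, it follows that $\mathrm{Var}(f_i/(2d))\ge b_i/54$.

Put $m_i=\min\{\sqrt{b_i/n},b_i\}$ and $d=m_i/(1296b_i)$. Applying (11) to $f_i/(2d)$ gives
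$$\mathbb E(-\hat Qf_i)_+\ge\frac{dm_i}{162}-4b_id^2=\frac{\min\{b_i,1/n\}}{648^2}.$$
The coordinates can be chosen separately, so the maximum in (10) is at least $\sum_i(-\hat Qf_i)_+$. By monotonicity, the even indices carry at least half of $\sum_{j\ge2}\min\{p_j,1/n\}$. $\blacksquare$

The second model uses sign sequences $c$, with
$$\ell_c(2i-1)=\frac{b_i}{p_{2i-1}}\cdot\frac{1+c_i}2,\qquad \ell_c(2i)=\frac{1-c_i}2.\tag{12}$$
The variables $X_i=U_{2i}-U_{2i-1}$ are independent with density $(1-|x|)_+$. Up to a term that does not depend on $c$,
$$Q\ell_c=-\frac\sigma{2W}\sum_ib_ic_iX_i.\tag{13}$$

**Lemma 10 (Recurring near-ties).** *Suppose that (2) fails. There are a model and numbers $\mu_m\to0$ in $(0,1]$ with the following property. Almost surely, for every integer $N\ge1$, infinitely many $m$ admit a hypothesis $h$ with*
$$V(h)\ge\mu_m/8,\qquad \mathrm{Excess}(h)\le\mu_m\theta(\mu_m)/N.$$

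**Proof.** *Blocks.* The support is infinite. The tails $\tau_i'=\sum_{l>i}b_l$ satisfy $\tau_i'\ge\tau_{2i+1}/2$, so $\sum_i\theta(\tau_i')=\infty$.

Put $i_0=0$, and let $i_{m+1}$ be the first $i$ with $\tau_i'\le\tau_{i_m}'/2$. The block $B_m=\{i_m+1,\dots,i_{m+1}\}$ has total weight $\mu_m=\sum_{i\in B_m}b_i\ge\tau_{i_m}'/2$ and largest weight $\beta_m=b_{i_m+1}$. We claim that
$$\sum_me_m=\infty,\qquad\text{where }e_m=\mu_m\theta(\mu_m)/\beta_m.\tag{14}$$

Write $T=\tau_{i_m}'$ and $s=|B_m|$. If $s\le2$, then $s\theta(T)\le2Le_m$. If $s\ge3$, the first $s-1$ weights sum to less than $T/2$, so the last is at most $\min\{T/4,T/s\}$. Consequently $\mu_{m+1}\ge T/8$ and $\beta_{m+1}\le T/s$, which gives $s\theta(T)\le8L^3e_{m+1}$. Since $\sum_i\theta(\tau_i')\le\sum_m|B_m|\theta(\tau_{i_m}')$, (14) follows.

*Codes.* Give $\{\pm1\}^{B_m}$ the distance $\sum_ib_i\mathbf 1\{c_i\ne c_i'\}$. Let $\mathcal C_m$ be a maximal subset with pairwise distances greater than $\mu_m/4$. The model is $\prod_m\mathcal C_m$ with loss (12). By (13), the optimum $c^*$ maximizes the score $\sum_{i\in B_m}b_ic_iX_i$ in each block. Almost surely it is unique, also over the convex hull, so $\ell^*=\ell_{c^*}$.

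By maximality, some codeword lies within $\mu_m/4$ of $(\operatorname{sign}X_i)_{i\in B_m}$. Choose it as a function of the signs alone. The magnitudes $|X_i|$ are independent of the signs and have mean $1/3$, so its expected score is at least $\mu_m/6$. Therefore some fixed $i\in B_m$ has
$$\mathbb E\,c_i^*X_i\ge1/6.$$

*One near-tie.* Condition on the other variables in the block. There is a threshold $y\in[-\infty,\infty]$ such that $c_i^*=\operatorname{sign}(X_i-y)$. When $y$ is finite, the best codeword with the opposite $i$th sign has score lower by $2b_i|X_i-y|$. For $\epsilon\in(0,1]$, the triangular density gives
$$\mathbb E[c_i^*X_i\mid y]\le\mathbb P(|X_i|>|y|\mid y)\le(1-|y|)_+,$$
$$\mathbb P(|X_i-y|\le\epsilon\mid y)\ge\tfrac\epsilon2(1-|y|)_+.$$
Thus $|X_i-y|\le\epsilon$ with probability at least $\epsilon/12$. On this event, substituting that codeword in block $m$ of $c^*$ gives a hypothesis with $\mathrm{Excess}\le\beta_m\epsilon$. The code distance and $q_{2l}\ge b_l/2$ give $V\ge\mu_m/8$.

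Take $\epsilon=\min\{1,e_m/N\}$. These events are independent across blocks, and their probabilities have infinite sum by (14). Apply the second Borel–Cantelli lemma for each $N$. $\blacksquare$

### A.6 Completion of the proof of Theorem 1

In parts 2 and 3 we have $1/n=O(r_n)$. If $\rho(1/n)/r_n$ is unbounded, Lemma 9 therefore makes $\Gamma_n/r_n$ unbounded at every $Q$.

Now suppose that (2) fails, and use the model of Lemma 10. The hypotheses it provides satisfy
$$\frac{\mathrm{Excess}(h)}{V(h)\theta(V(h))}\le\frac{8L^3}N.$$
Since $N$ is arbitrary, the Bernstein condition fails almost surely.

For the rate, fix $A>1152$ and put $v=\mu_m/A$. By the doubling property, we can choose $N\ge4$, independently of $m$, so that $\mu_m\theta(\mu_m)/N\le v\theta(v)$. For infinitely many $m$, the function $f=\ell_h-\ell^*$ then satisfies
$$Qf\le v\theta(v),\qquad \mathrm{Var}(f)\ge\mu_m/8-\mu_m^2/16\ge Av/16.$$
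At $n=\lceil1/(v\theta(v)^2)\rceil$ we have $r_n(\theta)\le v\theta(v)$ and $1/n\ge v\theta(v)^2/2$. By (10) and (11),
$$\Gamma_n\ge\Big(\tfrac16\sqrt{A/32}-1\Big)r_n(\theta).$$
These values of $n$ tend to infinity, and $A$ is arbitrary. Hence $\limsup_n\Gamma_n/r_n(\theta)=\infty$ almost surely. $\blacksquare$

## Appendix B. Details of Specific Examples

The total variation column is the order of $\sum_j\min\{p_j,\sqrt{p_j/n}\}$. We verify Corollary 4 using Theorem 1.

**Finite support.** Take $\theta=1$ on $(0,1]$. Series (2) has finitely many nonzero terms, $r_n(\theta)=1/n$, and $\rho(1/n)=O(1/n)$. Lemma 9 gives the lower bound.

**Exponential decay.** Take $\theta(v)=1/\chi(\ln(e/v))$. Since $\tau_k\asymp\lambda^k$, (2) is equivalent to $\sum_k1/\chi(k)<\infty$. The function $\chi$ grows at most polynomially, so $\ln(e/v_n)\asymp\ln n$ and $r_n(\theta)\asymp\chi(\ln n)/n$. Convergence of the series forces $\chi(k)/k\to\infty$. The condition on $\rho(1/n)\asymp(\ln n)/n$ is then automatic.

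**Power-law decay.** Here $\tau_k\asymp k^{1-\gamma}$ and $\rho(1/n)\asymp n^{-(1-1/\gamma)}$. For $\theta(v)=v^{1/(\gamma-1)}/\chi(\ln(e/v))$, series (2) behaves as $\sum_k1/(k\chi(1+\ln k))$. This converges exactly when $\sum_k1/\chi(k)$ does.

For the rate, part 3 applies when $\gamma\le2$. When $\gamma>2$, apply part 2 with $\theta(v)=v^{1/(\gamma-2)}$. Then $r_n(\theta)=n^{-(1-1/\gamma)}$, and $\sum_kk^{-(\gamma-1)/(\gamma-2)}<\infty$. Lemma 9 gives the lower bound.

**Sharpness of the Rényi exponent.** If every model has Bernstein exponent $1-\alpha$ almost everywhere, then $\sum_k\tau_k^{\alpha/(1-\alpha)}<\infty$. Monotonicity gives $\tau_k=O(k^{1-1/\alpha})$, so $p_{2k}\le\tau_k/k=O(k^{-1/\alpha})$. If instead $n^{-(1-\alpha)}$ is typical, then $\#\{j:p_j\ge1/n\}\le n\rho(1/n)=O(n^\alpha)$, which gives the same decay. In both cases $\sum_jp_j^{\alpha'}<\infty$ for $\alpha'>\alpha$.

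## Appendix C. Remaining Proofs

**Proof of Theorem 2.** Take $\theta(v)=v^{\alpha/(1-\alpha)}$. For each support point $k$, we have $\tau_{k-1}\le p_k^{1-\alpha}\sum_jp_j^\alpha$. Hence
$$\sum_{k\ge0}\theta(\tau_k)\le\Big(\sum_jp_j^\alpha\Big)^{1/(1-\alpha)}=e^{H_\alpha(P)}.$$
Work on the event of Lemma 8 with $B=12\Lambda$. Part 1 is a rearrangement of (7).

For part 2, put $v=(Bu/(\eta n))^{1-\alpha}$. We may assume $v<1$, since $|\mathrm{NetGap}|\le2$. Let $k=k(v)$. Lemma 8 gives
$$\max\{M_k,k\}\le B/\theta(v)=\eta nv/u.$$
We also have $\tau_k\le v$ and $u/n\le v$.

For a constant $A\ge1$, put $r=Av/\eta$ and $\mathcal F_r=\{f\in\mathcal F:Qf\le r\}$. Apply part 2 of Lemma 7 with both signs, $\eta'=\eta/\sqrt A$ and $t=16\pi/(\eta'^2n)$:
$$\mathbb E\sup_{\mathcal F_r}|(Q-\hat Q)f|\le2\Big(\eta'r+\frac{8\pi M_k}{\eta'n}+\frac{3k}n+4\tau_k\Big)\le C\sqrt A\,v.$$
Part 1 of that lemma gives $(u/n)\sup_{\mathcal F_r}Qf^2\le CAv^2$. By Talagrand's inequality, with probability at least $1-e^{-u}$,
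$$\sup_{\mathcal F_r}|(Q-\hat Q)f|\le C\sqrt A\,v\le Av=\eta r,$$
provided $A$ is a sufficiently large absolute constant.

If $Qf>r$, then $rf/Qf\in\mathcal F_r$ by convexity. Thus every $f\in\mathcal F$ satisfies
$$|(Q-\hat Q)f|\le\eta\max\{Qf,r\}\le\eta Qf+Av.\qquad\blacksquare$$

**Proof of Corollary 3.** Combine (1) with Theorem 2 at $\eta=\frac12$. With probability at least $1-e^{-u}$, every $h$ satisfies
$$\mathrm{Excess}(h)\le2\,\mathrm{Opt}(h)+C(\Lambda u/n)^{1-\alpha},$$
$$|\mathrm{NetGap}(h)|\le\mathrm{Opt}(h)+C(\Lambda u/n)^{1-\alpha}.$$
The first inequality gives the data length. Integrating the tail bound in the second gives the bound on $\Gamma_n$. $\blacksquare$

**Proof of Theorem 5.** In (6), take $t=64\pi/n$ and $k=\#\{j:p_j>1/(\sigma n)\}$. Part 1 of Lemma 6 gives
$$\mathbb E_U\Gamma_n\le(16\pi+6)\frac k{\sigma n}+8\tau_k\le57\rho\big(1/(\sigma n)\big).$$

For the lower bound, use Assouad's coordinatewise testing argument on the model of all sign sequences with loss (12). By (13),
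$$\mathrm{Excess}(c)\ge\frac\sigma2\sum_ib_i|X_i|\,\mathbf 1\{c_i\ne\operatorname{sign}X_i\}.$$
Fix $i$ and condition on all $U_j$ with $j\ne2i$. With probability $1/2$, we have $U_{2i-1}\in[\frac14,\frac34]$. On this event, for
$$0<x\le\epsilon:=\tfrac14\min\big\{1,\,1/(\sigma\sqrt{nb_i})\big\},$$
let $Q_\pm$ be the distributions with $X_i=\pm x$.

The corresponding vectors $(\sqrt{w_j})_j$ have Euclidean norm at least one and differ by at most $\sigma x\sqrt{b_i}$. Normalizing them is projection onto the unit ball, so $\|\sqrt{Q_+}-\sqrt{Q_-}\|_2\le\sigma x\sqrt{b_i}$. Squared Hellinger distance is subadditive over products, so the total variation distance between $Q_+^n$ and $Q_-^n$ is at most $\sigma x\sqrt{nb_i}\le\frac14$.

The algorithm's two probabilities of choosing the wrong sign therefore sum to at least $3/4$. Coordinate $i$ contributes at least
$$\frac12\cdot\frac{\sigma b_i}2\cdot\frac34\int_0^\epsilon x\,dx=\frac3{512}\min\Big\{\sigma b_i,\frac1{\sigma n}\Big\}.$$
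Sum over $i$, and use once more that the even indices carry at least half of the sum over $j\ge2$. $\blacksquare$
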